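# Wavelets with Non-negative Coefficients for Monotone and Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a function $f$ on the line for which $(-1)^rf^{(r)}$ is a finite non-negative measure, so that $f$ is decreasing if $r=1$ and convex if $r=2$. For $r=1$ the Haar coefficients of $f$ are non-negative, and Gao built a one-sided thresholding estimator on this fact. We ask when a single real, dyadic, orthonormal wavelet can give non-negative coefficients to every such $f$. We show that a compactly supported wavelet of this kind exists if and only if $r$ is odd. In particular there is none for convex functions. If compact support is relaxed to polynomial decay of any prescribed order, one exists for every $r$, with any Hölder exponent below $r$. Under decay of order $r+2$, it cannot have $r$ bounded continuous derivatives.

**Key Words and Phrases:** Isotonic Regression; Convex Regression; Orthonormal Wavelet; Peano Kernel; One-sided Threshold; Subdivision Scheme.

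## 1 Introduction

Consider the white noise model

$$dY(t)=f(t)\,dt+\sigma n^{-1/2}\,dW(t),\qquad t\in\mathbb R, \tag{1}$$

where $f$ belongs to

$$\mathcal D_r(V)=\{f:\ (-1)^rf^{(r)}\text{ is a non-negative measure of mass at most }V\}.$$

Derivatives are taken in the sense of distributions, and $\mathcal D_r=\bigcup_V\mathcal D_r(V)$. The case $r=1$ is isotonic regression and $r=2$ is convex regression.

By a *wavelet* we mean a real function $\psi$ such that the functions $\psi_{j,k}(t)=2^{j/2}\psi(2^jt-k)$ form an orthonormal basis of $L_2(\mathbb R)$. Put $\theta_{j,k}=\int f\psi_{j,k}$. For decreasing $f$ and the Haar wavelet, Gao [11] modified the shrinkage method of Donoho and Johnstone [7]. In model (1) his procedure reads:

1. Compute $y_{j,k}=\int\psi_{j,k}\,dY$.
2. For thresholds $\lambda_j\ge0$, set
$$\hat\theta_{j,k}=(y_{j,k}-\lambda_j)_+ . \tag{2}$$
3. Invert the transform.

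Step 2 is justified by his Lemma 1, which says that $\theta_{j,k}\ge0$. The Haar basis, however, gives discontinuous estimates and serves only $r=1$. Can a smoother wavelet take its place? Is there a wavelet that does for convex functions what the Haar wavelet does for decreasing ones?

We answer these questions in section 2 and compare the answers with earlier work in section 3. The theorems are proved in the Appendix.

## 2 Theoretical Results

Call a wavelet *$r$-positive* if $\psi(t)=O(|t|^{-r-2})$ at infinity and $\theta_{j,k}\ge0$ for all $j,k$ and all $f\in\mathcal D_r$. Define the Peano kernel

$$\Psi(x)=\int_{-\infty}^x\frac{(x-t)^{r-1}}{(r-1)!}\,\psi(t)\,dt .$$

**Lemma 1** *A wavelet with $\psi(t)=O(|t|^{-r-2})$ is $r$-positive if and only if $\Psi\ge0$ and $\Psi(x)\to0$ as $x\to\infty$. In that case, for $f\in\mathcal D_r(V)$ and every $j$,*

$$2^{j(r-1/2)}\sum_k\theta_{j,k}\le V\sup_x\sum_k\Psi(x-k)<\infty .$$

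**Proof:** As $x\to\infty$, $\Psi(x)$ differs by $O(x^{-2})$ from the polynomial $\int_{\mathbb R}(x-t)^{r-1}\psi(t)\,dt/(r-1)!$. So $\Psi\to0$ exactly when $\psi$ annihilates the polynomials of degree less than $r$. These polynomials belong to $\mathcal D_r$ with both signs, and each function $t\mapsto(x-t)_+^{r-1}$ belongs to $\mathcal D_r$. This proves necessity.

Conversely, with $\mu=(-1)^rf^{(r)}$, integration by parts gives

$$\theta_{j,k}=2^{-j(r-1/2)}\int\Psi(2^jt-k)\,d\mu(t).$$

Both remaining claims follow, since $\Psi(x)=O(x^{-2})$. ∎

For the Haar wavelet the supremum is $1/2$, and we recover Gao's lemma. Our main result says that, with compact support, his lemma extends to every second order.

**Theorem 1** *A compactly supported $r$-positive wavelet exists if and only if $r$ is odd. For odd $r\ge3$ it can be chosen continuous.*

The obstruction comes from the real zeros of the filter. It disappears when compact support is relaxed.

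**Theorem 2** *Let $r\ge1$, $0<s<r$ and $N<\infty$. There is an $r$-positive wavelet with*

$$|\psi(t)|\le C(1+|t|)^{-N},\qquad \int|\hat\psi(\omega)|(1+|\omega|)^s\,d\omega<\infty .$$

*In particular it has Hölder smoothness $s$. No $r$-positive wavelet has $r$ bounded continuous derivatives.*

Thus in isotonic regression the Haar wavelet can be replaced by a wavelet with any Hölder exponent below one.

Positivity is exactly what rule (2) needs. Rule (2) differs from two-sided soft thresholding only when the latter returns a negative number, and then (2) returns zero. So if $\psi$ is $r$-positive and $f\in\mathcal D_r$, rule (2) is at least as accurate for every coefficient and every sample. If $\psi$ has the required decay but is not $r$-positive, some $f\in\mathcal D_r(V)$ has a negative coefficient, which (2) estimates inconsistently. By Theorem 1, this happens in convex regression for every compactly supported wavelet.

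**Remark:** Theorem 1 concerns one generator. On $[-1,1]$ the two functions $(1-|x|)^2(1+2|x|\pm\sqrt3\,x)$ are non-negative. Their second derivatives are piecewise linear, orthogonal to each other, and orthogonal to linear functions. After rescaling they are a rotation of Alpert's piecewise linear multiwavelets [1], and convex functions have non-negative coefficients in the resulting basis.

## 3 Comparisons with Earlier Work

- The only $r$-positive wavelet that we know of in the literature is the Haar wavelet, with $r=1$, as used in [11]. It is not unique even among compactly supported wavelets; see the example in §4.1.
- Dümbgen and Spokoiny [8] test shape constraints with kernels that have the same sign property, in redundant, non-orthogonal families. The shape preserving operators of Anastassiou and Yu [2] also do without orthogonality. Antoniadis, Bigot and Gijbels [3] impose monotonicity on a wavelet fit by constrained optimization.
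- Ehrich [10] studied the size of wavelet coefficients in terms of derivatives of $f$, and Janssen [13] studied non-negativity of the scaling function. Our question concerns the sign of the Peano kernel.
- The last assertion of Theorem 2 follows at once from Battle's theorem on vanishing moments [4]. What is new is that every smaller exponent is attained.
- Multiplying a filter bank by a unitary matrix function is a standard device [18], as are difference schemes for subdivision [9]. The location of the Daubechies zeros used in Lemma 3 is known [17].

Our constructions are asymptotic and do not give short filters. We claim no new rates of convergence. We leave open whether a $1$-positive wavelet can be both continuous and compactly supported.

## 4 Appendix

### 4.1 Filters

We identify a real sequence $u$ with $u(z)=\sum u_kz^k$, and write $\check u(z)=u(1/z)$. Inequalities, absolute values and positive parts of sequences are taken coefficientwise. Put

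$$u*f=\sum u_kf(\cdot-k),\qquad T_uf=\sum u_kf(2\cdot-k),\qquad S_uv=u(z)v(z^2),$$

and $B(z)=(z+2+z^{-1})/4$. Then $S_u^iv=u^{(i)}(z)\,v(z^{2^i})$, where $u^{(i)}=\prod_{j<i}u(z^{2^j})$.

Call $(h,g)$ an *orthogonal pair* if $h(1)=2$ and

$$\frac12\begin{pmatrix}h(z)&h(-z)\\ g(z)&g(-z)\end{pmatrix}$$

is unitary for $|z|=1$. Suppose also that $h_k=O(|k|^{-3})$ and that $h(e^{i\omega})\ne0$ for $|\omega|\le\pi/2$. By Mallat's theorem [14], $\hat\phi(\omega)=\prod_{j\ge1}\frac12h(e^{-i\omega/2^j})$ then defines an orthonormal scaling function, and $\psi=T_g\phi$ is a wavelet.

Write

$$g=(1-z)^rc,\qquad a=\Big(\frac{1+z}2\Big)^rh,$$

and let $\Phi$ be $\phi$ convolved $r$ times with $I_{[0,1)}$. Then $\Phi=T_a\Phi$ and $(T_c\Phi)^{(r)}=2^r\psi$. In all our cases $T_c\Phi$ vanishes at infinity, so

$$2^r\Psi=T_c\Phi=\sum_k(S_a^nc)_k\,\Phi(2^{n+1}\cdot-k). \tag{3}$$

For finite filters it follows that

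$$S_a^nc\ge0\ \text{ for all }n\quad\Longrightarrow\quad\Psi\ge0 . \tag{4}$$

Indeed, (3) then writes $\Psi$ as a non-negative measure of fixed mass convolved with the approximate identity $2^{n+1}\Phi(2^{n+1}\cdot)$.

**Example.** Take $h=(2-z+3z^2+6z^3)/5$ and $g=(6-3z-z^2-2z^3)/5$. This is an orthogonal pair, and $-1$ is the only zero of $h$ on the circle. For $r=1$,

$$c=(6+3z+2z^2)/5,\qquad a=(2+z+2z^2+9z^3+6z^4)/10 .$$

By (4) the wavelet is $1$-positive.

Both constructions below add a broad positive bump $b$ to the Peano kernel of a known wavelet. Given $b$, put

$$\beta=\Big(\frac{1-z}2\Big)^rb,\qquad \gamma=-(1-B)^r\,\check b,\qquad w=-\beta\check\beta=\gamma b .$$

Let $\alpha$ satisfy $\alpha\check\alpha=1+w$ and $\alpha(1)=1$. Then

$$\tilde h=\alpha(z^2)h-\check\beta(z^2)g,\qquad \tilde g=\beta(z^2)h+\check\alpha(z^2)g \tag{5}$$

is again an orthogonal pair, and its associated sequences are

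$$\tilde a=\alpha(z^2)a+\gamma(z^2)c,\qquad \tilde c=b(z^2)a+\check\alpha(z^2)c. \tag{6}$$

### 4.2 Proof of Theorem 1: necessity

Let $\psi$ be compactly supported and $r$-positive. We first recall why it has finite filters.

Since $\hat\psi\ne0$ almost everywhere, $\psi$ comes from a multiresolution analysis $(V_j)$ [12], and the shifts of $\psi(\cdot/2)$ generate $V_0$. A shift-invariant space on the line with a compactly supported generator has a compactly supported generator $\phi$ with linearly independent shifts [16], which we may take real. Its Gram polynomial $G$ has no zero on the circle, and every compactly supported element of $V_0$ is a finite combination of its shifts. Hence $\phi=T_h\phi$ and $\psi=T_g\phi$ with $h,g$ finite.

Subtracting their projections on the shifts of $\psi$ shows that $\phi(2\cdot)$ and $\phi(2\cdot-1)$ are finite combinations of shifts of $\phi$ and $\psi$. This change of basis therefore has a monomial determinant. Comparing Gram determinants gives $G(z^2)=\text{const}\cdot G(z)G(-z)$. The finite set of zeros of $G$ in $\mathbb C\setminus\{0\}$ is thus closed under squaring and misses the circle, so it is empty.

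After normalization $\phi$ is therefore an orthonormal scaling function. As usual, $\int\phi=1$ and $g(z)=\pm z^{n}h(-1/z)$ with $n$ odd.

Now let $\mathcal Lf(x)=\int f(t)e^{xt}dt$. Since $\Psi\ge0$, the function $\mathcal L\psi(x)=(-x)^r\mathcal L\Psi(x)$ has a zero of order exactly $r$ at $0$ and no other real zero. Also

$$2\mathcal L\psi(2x)=g(e^x)\mathcal L\phi(x),\qquad 2\mathcal L\phi(2x)=h(e^x)\mathcal L\phi(x).$$

By the first identity, $\mathcal L\phi$ has no real zero, and the only positive zero of $g$ is $1$, with multiplicity $r$. By the second, $h$ has no positive zero. So the only non-zero real zero of $h$ is $-1$, with multiplicity $r$.

Shift $h$ so that $h=h_0+\dots+h_dz^d$ with $h_0h_d\ne0$. Its autocorrelations vanish at non-zero even lags, so $d$ is odd. Non-real zeros come in pairs. Hence $r$ is odd. ∎

### 4.3 Proof of Theorem 1: sufficiency

The Haar wavelet settles $r=1$, so let $r\ge3$ be odd. A bump easily makes the kernel positive in the middle of its support. The difficulty lies at the ends, where the following lemma lets the positive tail of the filter absorb the negative terms.

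**Lemma 2** *Let $m,t,v_0$ be finite sequences with $t\ge0$ and $v_0\ge0$. Put $\Gamma_i=(S_m^it)^+$. Suppose that, for $v=v_0$ and for $v=t$,*

$$S_m^iv\ge-\tfrac14\,v(z^{2^i})\,\Gamma_{i-1}\qquad(i\ge1). \tag{7}$$

*Then $v_n=S_{m+t}^nv_0\ge0$ for all $n$.*

**Proof:** We show by induction that $v_n\ge\frac12S_tv_{n-1}$ for $n\ge1$. We have

$$v_n=S_m^nv_0+\sum_{i=0}^{n-1}(S_m^it)(z)\,v_{n-1-i}(z^{2^{i+1}}).$$

Put $X_i=\Gamma_i(z)\,v_{n-1-i}(z^{2^{i+1}})\ge0$. The term $i=0$ equals $X_0=S_tv_{n-1}$. By (7) and the induction hypothesis, a term with $i\ge1$ is at least

$$X_i-\tfrac14\Gamma_{i-1}(z)\,(S_tv_{n-1-i})(z^{2^i})\ge X_i-\tfrac12X_{i-1}.$$

Also $S_m^nv_0\ge-\frac14X_{n-1}$. Adding these bounds gives $v_n\ge\frac12X_0$. ∎

We start from the Daubechies filter $h=2(\frac{1+z}2)^rq$ of [5]. Here $q$ is a real polynomial of degree $r-1$ with $q(1)=1$ and $q\check q=P(1-B)$, where

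$$P(y)=\sum_{k<r}\binom{r-1+k}{k}y^k,\qquad (1-y)^rP(y)+y^rP(1-y)=1. \tag{8}$$

Take $g=-z^rh(-1/z)$, so that $c=2^{1-r}q(-1/z)$. Then $a$ is supported in $[0,3r-1]$ and $c$ in $[1-r,0]$. In this subsection constants depend only on $r$, and operator norms are taken on $\ell_\infty$.

**Lemma 3**

(i) *$c_k>0$ for $1-r\le k\le0$. There are $n_0$ and $\kappa>0$ with $B^{n_0}(z^2)(a-\kappa|a|)\ge0$.*

(ii) *If $v$ has period two, then $S_a^iv\ge\min(v_0,v_1)$ for all $i$.*

(iii) *$\|S_a^i\|\le C$. If $\|e\|_1$ is small enough, then $\|S_{a+(1-z^2)e}^i-S_a^i\|\le C\|e\|_1$ for all $i$.*

**Proof:** (i) Consecutive coefficients of $P$ have ratio at least $2$. By the Eneström–Kakeya theorem its zeros satisfy $|y|\le1/2$, and clearly $y\ne1/2$. Since $z+1/z=2-4y$, the zeros of $q$ have positive real part.

For $x>0$ put $y=1-B(x)\le0$. As $r$ is odd, (8) gives $P(y)>0$. So $q$ has no real zero, and $q(-z)$ is a product of quadratics with positive coefficients. This proves the claim on $c$ and shows that $0<q(1/x)\le q(-1/x)$.

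By (8) again,

$$a(x)q(1/x)-a(-x)q(-1/x)=2x^r>0 .$$

Hence $a(x)>a(-x)\ge0$, so the even and odd parts of $a$ are positive on $(0,\infty)$. Their ratios to the corresponding parts of $|a|$ tend to $1$ at $0$ and $\infty$. Thus both parts of $a-\kappa|a|$ are positive on $(0,\infty)$ for small $\kappa$. By the Poincaré–Pólya theorem [15], a polynomial positive on $(0,\infty)$ has non-negative coefficients after multiplication by a high power of $1+z$. Apply this to both parts in the variable $z^2$.

(ii) We have $a^{(i)}=U_i^rh^{(i)}$, where $U_i=2^{-i}(1+z+\dots+z^{2^i-1})$. The operator $S_h$ preserves the mean square of periodic sequences. So $S_h^i$ maps $((-1)^k)$ to a sequence whose square has period $2^i$ and mean $1$. By Cauchy–Schwarz, averaging with $U_i$ gives a sequence bounded by $1$. Hence $|S_a^i((-1)^k)|\le1$. Since $S_a$ preserves constants, (ii) follows.

(iii) Put $\bar a=a/(1+z)$. Since $\|h^{(i)}\|_2^2=2^i$, the coefficients of $U_ih^{(i)}$ are bounded by $1$. The same then holds for $a^{(i)}$ and $2^i\bar a^{(i)}$, whose supports have length $O(2^i)$. Thus $\|S_a^i\|\le C$ and $\|S_{\bar a}^i\|\le C2^{-i}$.

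By continuity of one fixed power, $\|S_{\bar a+(1-z)e}^i\|\le C(2/3)^i$ for small $\|e\|_1$. Now use

$$(S_{a+(1-z^2)e}^i-S_a^i)v=\sum_{j<i}S_a^{i-1-j}S_eS_{\bar a+(1-z)e}^j\big((1-z)v\big).\qquad∎$$

**Step 1: the filter.** Let $M\to\infty$ and put

$$H=\log M,\qquad K=\sqrt M\,H^{1/8},\qquad D=\sqrt M\,H^{1/2},\qquad Y=\sqrt M\,H^{3/4}.$$

All $o(1)$ terms are uniform in the indices. Take $b=H\sqrt M\,B^M$, and write $G_n=(B-1)^rB^{n-r}$. Since $r$ is odd,

$$\gamma=H\sqrt M\,G_{M+r},\qquad w=H^2M\,G_{2M+r}.$$

Both $\|(1-z)B^n\|_1$ and $\|B^n\|_\infty$ are $O(n^{-1/2})$. Splitting powers of $B$ into factors gives

$$\|(1-z)^jb\|_1\le CHM^{(1-j)/2}\ \ (j\le r),\qquad \|w\|_1=o(1),\qquad \|w\|_\infty+\|\gamma\|_\infty\le CH^2M^{1/2-r}. \tag{9}$$

Let $\log\alpha$ consist of the positive powers in $\log(1+w)$ and half its constant term. Then $\alpha\check\alpha=1+w$, $\alpha(1)=1$, and

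$$\|\alpha^{\pm1}-1\|_1=o(1),\qquad \|\alpha-1\|_\infty\le CH^2M^{1/2-r}. \tag{10}$$

The series $\alpha$ contains no negative powers, while $\alpha=(1+w)/\check\alpha$ contains none above $\deg w$. So $\alpha$ is a polynomial and the filters (5) are finite.

By (9) and (10), $\|(\tilde h-h)/(1+z)\|_1\to0$. Mallat's condition therefore holds for large $M$, and we obtain a compactly supported wavelet $\tilde\psi$.

The subdivision scheme of $h$ converges uniformly to a continuous limit if and only if some power of $S_{h/(1+z)}$ has norm less than one [9]. This holds for the Daubechies filter [5], and it is an open condition in $\ell_1$. So $\tilde\psi$ is continuous. It remains to verify (4) for $\tilde a$ and $\tilde c$.

**Step 2: the tails.** Let $M/2\le n\le3M$. The reciprocity formula for Krawtchouk polynomials gives

$$(G_n)_k=4^{-n}\binom{2n}{n+k}\frac{Q_{2r}(2k)}{2n(2n-1)\cdots(2n-2r+1)},$$

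where $Q_0=1$, $Q_1=x$ and $Q_{j+1}=xQ_j-j(2n-j+1)Q_{j-1}$. By this recurrence the zeros of $Q_{2r}$ are $O(\sqrt M)$. Hence, for $K/2\le k\le n$, the coefficient $(G_n)_k=(G_n)_{-k}$ is positive and

$$\frac{(G_n)_{k+1}}{(G_n)_k}=\frac{n-k}{n+k+1}\,\big(1+O(1/k)\big)\le e^{-k/(2M)}. \tag{11}$$

For $K/2\le k\le5Y$ this ratio is $e^{O(Y/M)}$, and

$$(G_n)_k\ge C^{-1}M^{-r-1/2}e^{-Ck^2/M}. \tag{12}$$

The sequence $B^n$ also satisfies (11). It satisfies the last two estimates on all of $0\le k\le5Y$, with $r$ replaced by $0$.

Write $1/\check\alpha=1+\rho$. For $k\ge1$ we have $\alpha_k=w_k+\sum_{j\ge0}\rho_{-j}w_{k+j}$. By (10) and (11),

$$\alpha_k=(1+o(1))\,w_k\qquad(k\ge K/2).$$

Factoring $B^{n_0}$ out of $w$, Lemma 3(i) gives $(w(z^2)a)_k\ge\kappa\,(w(z^2)|a|)_k$ for $k\ge2K$. So the relative error in $\alpha_k$ stays $o(1)$ after multiplication by $a$. Put $d=\tilde a-a$. From (6),

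$$d_k=(1+o(1))\big[(\gamma(z^2)c)_k+I_{[k>0]}\,(w(z^2)a)_k\big]\ge0\qquad(|k|\ge2K), \tag{13}$$

$$\tilde c_k=(1+o(1))\big[(b(z^2)a)_k+I_{[k\le-2K]}\,(w(z^2)c)_k\big]\ge0\qquad(\text{all }k). \tag{14}$$

To see (14) for $|k|<2K$, note that $\check\alpha(z^2)c=c+O(H^2M^{1/2-r})$. Meanwhile $(b(z^2)a)_k$ is of order $H$ on the support of $c$, and is at least $M^{-o(1)}$ for $|k|\le20K$. The second term of (14) is negligible on that whole range.

**Step 3: the splitting.** Let $\chi$ be a fixed Lipschitz function equal to $1$ on $[-3,3]$ and $0$ outside $[-4,4]$. Put $U=H^3M^{1/2-r}$ and

$$u_k=U\{\chi^2(k/K)+\chi^2((k-1)/K)\},\qquad m=a-u,\qquad t=d+u .$$

Then $\tilde a=m+t$, and $m$ is supported in $[-5K,5K]$. By (9) and (10), $\|d\|_\infty=o(U)$. Together with (13) this gives $t\ge0$.

We claim that $v=\tilde c$ and $v=t$ satisfy:

- **(R1)** $v_k>0$, $v_{k+2}=(1+o(1))v_k$ and $v_{k+1}\asymp v_k$ for $|k|\le3Y$.
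- **(R2)** $v_j\le Mv_k$ for $|k|\le3Y$ and $|j-k|\le6K$.
- **(R3)** $v_j\le Ce^{-H^{5/4}/C}v_k$ for $k\ge Y$ and $j\ge k+D/4$, and symmetrically on the negative side.

Each term in (13) and (14) has the form $F(z^2)p(z)$. Here $F$ is a positive multiple of $B^n$ or $G_n$, and $p$ is $c$ or $B^{n_0}(z^2)a$. Thus $p$ is a fixed non-negative sequence with non-zero even and odd parts.

By Step 2 such a term satisfies (R1)–(R3), provided in the case of $G_n$ that the indices have modulus at least $2K$. The factor in (R2) is then only $Ce^{O(KY/M)}=M^{o(1)}$, and (R3) uses $YD/M=H^{5/4}$. This proves the claim for $\tilde c$, and for $t$ when $|k|>12K$.

For $2K\le|k|\le20K$, (12) gives $d_k\ge M^{-r-1/4}$. So $M^{-r-1/4}\le t_k\le CU$ for $|k|\le20K$, which proves (R2). On $|k|\le3K-1$ we have $t_k=(2+o(1))U$. Finally, for $i=1,2$ and $|k|\le20K$,

$$|u_{k+i}-u_k|\le C\big(\sqrt{Uu_k}/K+U/K^2\big)\le C\big(M^{-1/8}u_k+M^{1/8}U/K^2\big)=o(t_k).$$

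This proves (R1). By (12) we also have

$$t_k\ge M^{-C}\qquad(D/2\le|k|\le2D). \tag{15}$$

**Step 4: verification of (7).** Let $\mu=1-u(1)/2\in(0,1)$. Since $u(-1)=0$, the sequence $m/\mu-a$ vanishes at $z=\pm1$. Hence $m=\mu\{a+(1-z^2)e\}$ with

$$\|e\|_1\le CUK^2=o(1/M),$$

because $r\ge3$.

Let $v$ be $\tilde c$ or $t$. Fix $i\ge0$ and an index $n$, and put $y=n/2^i$. The entry $(S_m^iv)_n$ involves only those $v_j$ with $|j-y|\le5K$. The entry $(S_a^iv)_n$ involves only those with $|j-y|\le3r$.

Suppose $|y|\le2Y$. By (R1), on the shorter window $v$ is a sequence of period two up to an error $o(v_{\lfloor y\rfloor})$. Lemma 3(ii), Lemma 3(iii) and (R2) then give

$$(S_m^iv)_n\ge\mu^i\big(C^{-1}-o(1)-CM\|e\|_1\big)v_{\lfloor y\rfloor}\ge\mu^iv_{\lfloor y\rfloor}/(2C). \tag{16}$$

So (7) holds at this index.

Suppose $y>2Y$ and $i\ge1$. Put $k=\lfloor y-D/2\rfloor$. By Lemma 3(iii) and (R3),

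$$(S_m^iv)_n\ge-C\mu^ie^{-H^{5/4}/C}v_k .$$

On the other hand $(n-2^ik)/2^{i-1}\in[D,D+2]$. So (16), applied to $t$, and (15) give

$$\big(v(z^{2^i})\Gamma_{i-1}\big)_n\ge v_k\,(\Gamma_{i-1})_{n-2^ik}\ge\mu^{i-1}M^{-C'}v_k .$$

Since $e^{-H^{5/4}/C}$ is smaller than any power of $1/M$, (7) holds for large $M$, uniformly in $i$ and $n$. The case $y<-2Y$ is symmetric.

Lemma 2 and (4) now give $\tilde\Psi\ge0$. By Lemma 1, $\tilde\psi$ is $r$-positive. ∎

### 4.4 Proof of Theorem 2

A wavelet with $r$ bounded continuous derivatives and decay $O(|t|^{-r-2})$ satisfies $\int t^r\psi=0$ ([4]; [6, Corollary 5.5.2]). An $r$-positive wavelet has $\int t^r\psi=(-1)^rr!\int\Psi\ne0$. This proves the last assertion.

For the construction we apply (5) to a Meyer filter. The bump $b$ is repeated periodically under a broad envelope, with a period chosen so that its spectrum avoids the frequencies that would reduce smoothness.

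Fix an integer $\nu\ge2$ with $\nu(r-s)>1$. Put $s_0=\min(s,1)$, and fix $p\ge3$ with $ps_0/(r+s_0)\ge\max(N,r+2)$. For a large integer $\ell$ put

$$L=\ell^\nu,\qquad W=(\log\ell)^{\nu+1},\qquad A=\ell^{3/4}.$$

We write $\lesssim$ for an inequality up to a constant times a fixed power of $\log\ell$.

**Step 1: the period.** Let $\mathcal C$ be the set of sums of at most $\nu$ terms $\pm2\pi2^{-j}$ with $0\le j\le2\log_2L$. It has $o(W)$ elements. We choose an integer $\Lambda\in[L/W,2L/W]$ such that

$$|x-2\pi n/\Lambda|>2/L\quad\text{for all }x\in\mathcal C\text{ with }|x|\le3/\ell\text{ and all integers }n\ne0. \tag{17}$$

For fixed $x$, failure of (17) implies $|x\Lambda/2\pi-n|\le1/W$. At most $|x|L/W$ values of $n$ can occur, and each excludes at most $C/(W|x|)$ values of $\Lambda$. In all, $o(L/W)$ values are excluded, so a choice exists.

**Step 2: norms.** Fix an even Schwartz function $\eta\ge0$ with $\eta\ge1$ on $[-1,1]$ and $\hat\eta$ supported in $[-1,1]$. Let $E$ be the convolution of $\eta$ with $(1+|x|)^{-p}$, and put $E_k=E(k/L)\asymp(1+|k|/L)^{-p}$. For $j\in\{0,\ell\}$ define

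$$\|u\|_{[j]}=\sum_{n\bmod\Lambda}\sup\{|u_k|/E_k:\ k\in n+\Lambda\mathbb Z+[-j,j]\},\qquad \|u\|=\|u\|_{[0]} .$$

For a function $f$, apply these norms to the sequence $\bar f_k=\sup_{[k,k+1)}|f|$.

The sum of $E_i$ over a residue class modulo $\Lambda$ is $O(W)$, and $E_{k-i}E_i\le CE_k(E_i+E_{k-i})$. Therefore

$$\|u\|_1\lesssim\|u\|,\qquad \|uv\|_{[j]}\lesssim\|u\|_{[j]}\|v\|,\qquad \|u*f\|_{[j]}\lesssim\|u\|_{[j]}\|f\| . \tag{18}$$

Moreover, uniformly in $j\ge0$,

$$|e_k|\le(1+2^{-j}|k|)^{-p-2}\quad\Longrightarrow\quad\Big\|\sum_ke_kf(2^j\cdot-k)\Big\|\lesssim\|f\| . \tag{19}$$

To see this, let $F_n$ be the sum of $\bar f_i$ over $2^jn\le i<2^j(n+1)$. On $[n,n+1)$ the function in (19) is bounded by $C\sum_{n'}(1+|n-n'|)^{-p-2}F_{n'}$. By (18) it suffices to show $\|F\|\lesssim\|f\|$. The indices $|n|\le L$ contribute at most $C\|\bar f\|_1$. For $|n|>L$ we have $E_i\le C2^{-jp}E_n$ on the $n$th block, so these indices contribute at most $C2^{j-jp}\|f\|$.

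**Step 3: the filters.** Let $h$ be a smooth Meyer filter [6]. Thus $h(e^{i\omega})$ is positive for $|\omega|\le\pi/2$ and zero for $2\pi/3\le|\omega|\le\pi$, and $\phi$ is a Schwartz function. Put

$$J(z)=e^{\ell(z-1/z)/2},\qquad g=J(z^2)\,z\,h(-1/z).$$

Since $|J|=1$ on the circle, $(h,g)$ is an orthogonal pair. We have $c=J(z^2)c^\circ$, where $c^\circ$ is a fixed rapidly decreasing sequence.

The coefficients of $J$ are Bessel functions. They satisfy $|J_k|\le C\ell^{-1/3}$ by van der Corput's lemma, and $|J_k|\le(\ell/2)^{|k|}/|k|!$. Hence

$$\|J\|_{[\ell]}\le C\ell^{2/3}. \tag{20}$$

Let $\mathcal Q$ be the compact convex set of $\Lambda$-periodic sequences $Q\ge0$ whose sum over a period is at most $A$. For $Q\in\mathcal Q$ put

$$b_k=E_k\sum_i\ell^{-1}\eta(i/\ell)\,Q_{k-i}.$$

By the Leibniz rule, $\|(1-z)^ib\|_{[\ell]}\le CA\ell^{-i}$ for $0\le i\le2r$. For $|\xi|\le\pi$, $b(e^{i\xi})$ vanishes outside

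$$\mathcal F=\{\xi:\ |\xi|\le2/\ell,\ \operatorname{dist}(\xi,2\pi\mathbb Z/\Lambda)\le1/L\}.$$

We have $\|\beta\|\lesssim\ell^{-1/4}$, so we may define $\alpha=\check\alpha=(1-\beta\check\beta)^{1/2}$ by the binomial series. Then

$$\|\alpha-1\|+\|\gamma J\|\lesssim\ell^{-1/2}.$$

Both $\alpha-1$ and $\gamma J$ are divisible by $1-z$, with quotients of norm $\lesssim\ell^2$. On $|\omega|\le\pi/2$ we have $\tilde h=\alpha(z^2)h\ne0$. So (5) defines a wavelet $\tilde\psi$.

**Step 4: positivity.** By orthonormality, $h^{(j)}_k=\int\phi(2^{-j}(y+k))\phi(y)\,dy$, which decreases rapidly in $2^{-j}k$. With $\bar a=a/(1+z)$, the same holds for its averages $a^{(j)}$ and $2^j\bar a^{(j)}$. By (19),

$$\|T_a^j\|\lesssim1,\qquad \|T_{\bar a}^j\|\lesssim2^{-j},\qquad \|T_{c^\circ}\|\lesssim1 .$$

We also have

$$T_{\tilde a-a}f=(\alpha-1)*T_af+(\gamma J)*T_{c^\circ}f,\qquad T_a\big((1-z)*f\big)=(1-z)*T_{\bar a}f .$$

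Therefore $\mathcal T=\sum_{j\ge0}T_a^jT_{\tilde a-a}$ satisfies

$$\|\mathcal T\|\lesssim\sum_j\min(\ell^{-1/2},\ell^22^{-j})\lesssim\ell^{-1/2}.$$

Since $T_a\mathcal T=\mathcal T-T_{\tilde a-a}$, the function $(I-\mathcal T)^{-1}\Phi$ is fixed by $T_{\tilde a}$. It is integrable with integral one, so taking Fourier transforms identifies it with $\tilde\Phi$. Hence $\|\tilde\Phi-\Phi\|\lesssim\ell^{-1/2}$.

The shifts of $\Phi$ sum to one, so $\Phi-I_{[0,1)}=(1-z)*f_0$ with $f_0$ bounded and rapidly decreasing. By (6), $T_{\tilde c}\tilde\Phi=b*I_{[0,1)}+R$, where

$$R=(\alpha J)*T_{c^\circ}\tilde\Phi+b*T_a(\tilde\Phi-\Phi)+\big((1-z)b\big)*f_0 .$$

By (18) and (20),

$$\|R\|_{[\ell]}\lesssim\ell^{2/3}+A\ell^{-1/2}+A\ell^{-1}.$$

Thus $\|R\|_{[\ell]}\le A$ for large $\ell$, uniformly in $Q$. Consequently

$$Q'_n=\sup\{\bar R_k/E_k:\ k\in n+\Lambda\mathbb Z+[-\ell,\ell]\}$$

defines a map $Q\mapsto Q'$ of $\mathcal Q$ into itself. It is continuous, because all the series above converge uniformly in $Q$. By Brouwer's theorem it has a fixed point.

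At the fixed point, $Q_{k-i}\ge\bar R_k/E_k$ for $|i|\le\ell$, so $b_k\ge\bar R_k$ for every $k$. Therefore $\tilde\Psi=2^{-r}T_{\tilde c}\tilde\Phi$ satisfies

$$0\le\tilde\Psi(x)\le C_\ell(1+|x|)^{-p},\qquad \tilde\Psi^{(r)}=\tilde\psi. \tag{21}$$

**Step 5: smoothness.** Fix $\omega_0\in[-\pi,\pi)$. For $\omega\in\omega_0+2\pi\mathbb Z$, let $\omega_j\in[-\pi,\pi)$ represent $2^{-j}\omega$ modulo $2\pi$. The Fourier transform of $\tilde\phi$ has modulus

$$\Pi(\omega)=\prod_{j\ge1}\tfrac12|\tilde h(e^{-i\omega_j})|,$$

and every factor is at most one. Consider only those $\omega$ with $\Pi(\omega)\ne0$.

Call $j\ge1$ a *jump* if $\omega_j\ne\omega_{j-1}/2$. In that case $|\omega_j|=\pi-|\omega_{j-1}|/2$. There are finitely many jumps. Call $j$ a *leak* if $|\omega_j|\ge2\pi/3$. Every leak is a jump. Any other jump occurs at $j=1$ or immediately after a leak.

Let the leaks be $j_1<\dots<j_n$. Put $j_0=0$, $d_i=j_i-j_{i-1}$ and $\xi_i=\omega_{j_i-1}$. At most $2^{n+1}$ values of $\omega$ share the same $d_1,\dots,d_n$, and $|\omega|\le2\pi\,2^{d_1+\dots+d_n}$.

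At the $i$th leak $h$ vanishes, so the factor of $\Pi$ is

$$|\beta(e^{i\xi_i})|\le\|b\|_1|\xi_i|^r\le\ell\,|\xi_i|^r,$$

and necessarily $\xi_i\in\mathcal F$. After this leak $\omega_{j_i+1}=\xi_i/4\pm\pi/2$, and this value is halved until the next leak. Thus

$$\xi_i=2^{-d_i}(\xi_{i-1}\pm2\pi)\qquad(i\ge2). \tag{22}$$

In particular $2^{d_i}\ge\ell$ for $i\ge2$. Also $|\xi_i|\le4\pi2^{-d_i}$ for all $i\ge1$.

Let $i>\nu$. Iterate (22) $\nu$ times, and discard the remainder and the terms with exponent above $2\log_2L$. This shows that $\xi_i$ is within $1/L$ of a point of $\mathcal C$. As $\xi_i\in\mathcal F$, (17) forces $|\xi_i|\le1/L$. By (22), $2^{d_i}\ge L$.

Summing over $n$ and the $d_i$, we get

$$\sum_{\omega\in\omega_0+2\pi\mathbb Z}\Pi(\omega)(1+|\omega|)^s\le C\sum_{n\ge0}\prod_{i=1}^n\Big(C\ell\sum_{d_i}2^{-(r-s)d_i}\Big).$$

For $i>\nu$ the bracket is at most $C\ell^{1-\nu(r-s)}$, which is below $1/2$ for large $\ell$. The sum is therefore bounded uniformly in $\omega_0$. The Fourier transform of $\tilde\psi$ at $2\omega$ has modulus at most $\Pi(\omega)$, so integrating over $\omega_0$ gives the required Fourier bound.

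**Step 6: decay.** By Step 5, $\tilde\psi$ is Hölder of order $s_0$. With $\Delta_\delta$ the difference operator of step $\delta$,

$$|\tilde\psi(x)|\le\delta^{-r}|\Delta_\delta^r\tilde\Psi(x)|+C_\ell\,\delta^{s_0}.$$

Take $\delta=(1+|x|)^{-p/(r+s_0)}$ and use (21). This gives decay of order $\max(N,r+2)$. By (21) and Lemma 1, $\tilde\psi$ is $r$-positive. ∎
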